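\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,enumitem,cite}
\allowdisplaybreaks
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\title{Wiretapped Oblivious Transfer at the Secret-Key Capacity for a Class of Channels with Correlated States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider 1-of-2 string oblivious transfer (OT) between honest-but-curious users Alice and Bob, overheard by a passive eavesdropper Eve who colludes with neither. To our knowledge, the capacity of this problem has been found only for erasure channels. We treat memoryless broadcast channels in which each receiver observes its own channel state, the two states may be correlated, and the noises are independent given the states. We prove that the wiretapped OT capacity equals the secret-key capacity whenever one single-letter inequality holds. For i.i.d. Rayleigh fading with any nonzero correlation between the links, the inequality holds at every transmit power once Eve's mean gain is at least a certain multiple of Bob's. The multiple depends only on the correlation, and it is one for fully correlated fading. For general fading with finite mean gains that are positively dependent in a covariance sense, the inequality holds once Bob's link is weak enough. We also find the capacity of three families of the erasure-like broadcast channels of Pei, Kang and Liu. In our protocol Bob runs two key agreements on the same channel inputs, a genuine one and one that he fakes with coin flips.
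\end{abstract}

\section{Introduction}

In 1-of-2 string oblivious transfer (OT), Alice holds strings $K_0,K_1$ and Bob holds a bit $\Theta$. Bob should learn $K_\Theta$ and nothing about $K_{\bar\Theta}$, where $\bar\Theta=1-\Theta$, and Alice should learn nothing about $\Theta$. A noisy channel makes this possible against unbounded computation \cite{CK}, and the largest string length per channel use is the OT capacity \cite{NW}. Ahlswede and Csisz\'ar \cite{AC} determined it for the binary erasure channel. In their protocol Bob names a set of received positions and a set of erased positions without saying which is which, and Alice encrypts one string with each.

Mishra et al. \cite{M} added an eavesdropper Eve, who must learn nothing about $(K_0,K_1,\Theta)$, and found the capacity when Bob and Eve have independent erasures. Pei, Kang and Liu \cite{PKL} found the capacity without collusion for positively correlated erasures. They observed that one secret bit suffices to hide $\Theta$ from an Eve who can recognize Bob's erasure pattern. They also gave a lower bound for \emph{erasure-like} broadcast channels, where each link switches between two noisy channels according to correlated states, and left that capacity open. Correlated fading in wireless links has the same structure.

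A wiretapped OT yields a secret key, so its rate cannot exceed the secret-key capacity $C_K$ of \cite{Mau,ACkey}. It appears to ask for much more than a key. Alice needs two pads that are jointly secret from Eve, and Bob must be able to obtain either one while missing the other. The bound of \cite{PKL} for erasure-like channels lets Bob decode Alice's input. It therefore involves differences of the form $I(X;Y)-I(X;Z)$, which give nothing against a strong Eve. To reach $C_K$ on these channels one uses reverse reconciliation, where Alice decodes Bob's output. But Bob has only one output, and two pads are needed.

In this paper, we show that OT can nevertheless be performed at the full rate $C_K$. There are two ingredients. The first is a reverse reconciliation that Bob can also carry out with no data at all, so that Alice cannot tell the difference. When he does so, Alice decodes a \emph{decoy}: a sequence that behaves like a second output of the channel, and that nobody has received. The real output and the decoy give the two pads. They are correlated through the common input, which costs secrecy. The second ingredient pays this cost. Bob chooses the channel states of the decoy, and he uses the correlation of the states to make the decoy strong where he and Eve are both weak.

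The result is a single-letter condition under which the wiretapped OT capacity is exactly $C_K$ (Theorem \ref{th:cap}). We verify it for erasure-like channels without any erasure (Corollary \ref{cor}) and for ranges of Gaussian fading channels (Theorems \ref{th:gauss} and \ref{th:ray}). For example, under fully correlated Rayleigh fading, the capacity is $C_K$ at every power whenever Eve is at least as strong as Bob.

The closest earlier protocols have no eavesdropper. Ravi, Dey and Viterbo \cite{RDV} pair strong and weak fading states and hide their order from Alice, and Bob does the decoding. Koyama and Watanabe \cite{KW} use reverse reconciliation for OT, with Alice decoding two candidate sequences. They require an additive symmetry, and for the binary symmetric channel (BSC) they create it by publishing a noisy copy of Bob's output. In our setting such a message would reduce the key rate. Our reconciliation needs no additive symmetry and loses no key rate. It slices the information spectrum as in the interactive key agreement of Hayashi, Tyagi and Watanabe \cite{HTW}. The idea of obtaining OT by faking one of two key exchanges is familiar in computational cryptography \cite{GKMRV}. The secret bit that hides $\Theta$ from Eve is taken from \cite{PKL}.

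\section{System Model}

We use the model of \cite{M,PKL} with $1$-privacy, i.e., without collusion. The strings $K_0,K_1\in\{0,1\}^k$ and the bit $\Theta$ are independent and uniform. Alice and Bob have independent private randomness $M$ and $N$. Alice is connected to Bob and Eve by a memoryless channel $p(y,z|x)$. The input alphabet is finite, except in Section \ref{sec:gauss}, and the outputs take values in Borel subsets of Euclidean spaces. Logarithms are binary and $h_2$ is the binary entropy.

\begin{Def}
In a $(k,n)$ protocol Alice uses the noisy channel $n$ times. Before, between and after these uses, Alice and Bob exchange finitely many bits over a free noiseless public channel. Every transmission is a function of its sender's current view. With $F$ denoting the public transcript, the final views are
\begin{align*}
V_A=(K_0,K_1,M,X^n,F),\qquad V_B=(\Theta,N,Y^n,F),\qquad V_E=(Z^n,F).
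\end{align*}
Both users follow the protocol, and Bob computes an estimate $\hat K_\Theta$ from $V_B$.
\end{Def}

\begin{Def}
A rate $R$ is achievable if, for all $\tau,\delta>0$ and all large $n$, some $(k,n)$ protocol has $k/n\ge R-\delta$ and
\begin{align}
\Pr[\hat K_\Theta\ne K_\Theta]&\le\tau,\label{c0}\\
I(K_{\bar\Theta};V_B)&\le\tau,\label{c1}\\
I(\Theta;V_A)&\le\tau,\label{c2}\\
I(K_0,K_1,\Theta;V_E)&\le\tau.\label{c3}
\end{align}
The wiretapped OT capacity $C$ is the supremum of the achievable rates.
\end{Def}

\begin{Def}
A \emph{receiver-state broadcast channel} (RSBC) has outputs $Y=(S,\tilde Y)$ and $Z=(S_E,\tilde Z)$. The pair of states $(S,S_E)$ has an arbitrary law and is independent of $X$. Given $(X,S,S_E)$, the variables $\tilde Y$ and $\tilde Z$ are independent, with laws $W_S(\cdot|X)$ and $V_{S_E}(\cdot|X)$.
\end{Def}

The erasure-like channels of \cite{PKL}, with independent noises given the states, are the RSBCs with binary states and
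\begin{align}
\Pr[S=1]=\epsilon_1,\qquad \Pr[S_E=1|S=1]=\epsilon_2,\qquad \Pr[S_E=1|S=0]=\epsilon_3.\label{elike}
\end{align}
The erasure channels of \cite{M,PKL} arise when $W_0,V_0$ are noiseless and $W_1,V_1$ have constant outputs.

For an RSBC we write
\begin{align}
C_K=\max_{P_X}I(X;Y|Z).
\end{align}
This is its secret-key capacity: it is a general upper bound, and it is attained by reverse reconciliation after Bob announces his state \cite{Mau,ACkey}. See \cite{WBS} for continuous alphabets. Our proofs do not use this interpretation.

\begin{Def}
A \emph{decoy state} is a variable $S'$, generated from $S$ and independent randomness, such that $(S,S')$ and $(S',S)$ have the same law. The corresponding \emph{decoy output} is $Y'=(S',\tilde Y')$, where $\tilde Y'$ has law $W_{S'}(\cdot|X)$ given all the other variables.
\end{Def}

Examples are $S'=S$ and an independent copy of $S$. Bob can generate $S'$, but in general not $\tilde Y'$. The posterior of $X$ given any of $Y,Y',Z$ does not depend on the remaining states. We may therefore condition on all of $(S,S',S_E)$ in each mutual information with $X$ below.

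\section{Capacity Results for the Wiretapped OT over the RSBC}

\subsection{Main Results}

We start with the converse.

\begin{Theo}\label{th:ub}
For every RSBC with a finite input alphabet,
\begin{align}
C\le\max_{P_X}\min\left\{I(X;Y|Z),\ H(X|Y),\ \tfrac12H(X|Z)\right\}\le C_K.\label{ub}
\end{align}
\end{Theo}

The arguments are the known ones of \cite{ACkey,AC,M,PKL}. We include them in Section \ref{sec:ub} for completeness. Our contribution is the following lower bound and its consequences.

\begin{Theo}\label{th:lb}
For every RSBC with a finite input alphabet, every $P_X$ and every decoy state,
\begin{align}
C\ge\min\left\{I(X;Y|Z),\ I(X;Y'|Z),\ I(X;Y'|Y),\ \tfrac12I(X;Y,Y'|Z)\right\}.\label{lb}
\end{align}
This rate is achieved with i.i.d. inputs of law $P_X$.
\end{Theo}

The proof is in Section \ref{sec:lb}, and we describe the idea here. In ordinary reverse reconciliation Bob sends about $nH(Y|X)$ hash bits of $Y^n$. Such bits look almost uniform to Alice, so he might send coin flips instead and let her decode whatever they point to. However, a hash short enough to look uniform is too short to be decoded, and a hash long enough to be decoded exposes the coin flips, because they match no likely sequence.

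We therefore let Bob release the hash gradually. At each length Alice lists only those matching sequences whose probability is low enough that some would match by chance. She sends short tags of them, and Bob either points at one or passes. A genuine sequence is hidden among the chance matches, so a faking Bob can point at random. Apart from the choice of hash functions, Alice sends only $o(n)$ bits, which privacy amplification removes at no cost in rate.

The four terms of (\ref{lb}) measure the secrecy of the real pad from Eve, of the decoy pad from Eve, of the decoy pad from Bob, and of the two pads together from Eve.

\begin{Theo}\label{th:cap}
Consider an RSBC with a finite input alphabet. If an input law attaining $C_K$ and some decoy state satisfy
\begin{align}
I(X;Y'|Y,Z)\ge I(X;Y|Z),\label{cond}
\end{align}
then $C=C_K$.
\end{Theo}

\begin{IEEEproof}
Given the states, $\tilde Y'-X-(\tilde Y,\tilde Z)$ is a Markov chain. Hence $I(X;Y'|Z)$ and $I(X;Y'|Y)$ are both at least $I(X;Y'|Y,Z)$. The last term of (\ref{lb}) is the average of $I(X;Y|Z)$ and $I(X;Y'|Y,Z)$. So for every input law,
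\begin{align}
C\ge\min\{I(X;Y|Z),\ I(X;Y'|Y,Z)\},\label{lb2}
\end{align}
and under (\ref{cond}) this meets Theorem \ref{th:ub}.
\end{IEEEproof}

We now specialize to the channels (\ref{elike}). Write $p*q=p(1-q)+q(1-p)$.

\begin{Cor}\label{cor}
Consider a finite-input RSBC of the form (\ref{elike}), where $0<\epsilon_1<1$, $\epsilon_2\ge\epsilon_3$, and $V_1$ is a degraded version of $V_0$.
\begin{enumerate}[label=(\alph*)]
\item If $\epsilon_1\ge\frac12$ and the output of $W_1$ is independent of its input, then $C=C_K$.
\item If $\epsilon_1\le\frac12$ and $W_0$ is noiseless, then $C$ equals the max-min in (\ref{ub}).
\item Let $\epsilon_2>\epsilon_3$. Let $V_e$ be a BSC$(q_e)$ with $0\le q_0<q_1\le\frac12$, and let $W_s$ be a BSC$(p_s)$ with $p_s=(1-\eta\delta_s)/2$ and $1\ge\delta_0>\delta_1\ge0$. With the other parameters fixed, for all sufficiently small $\eta>0$,
\begin{align}
C=C_K=\E\left[h_2(p_S*q_{S_E})-h_2(p_S)\right].\label{bsc}
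\end{align}
\end{enumerate}
\end{Cor}

The corollary is proved in Appendix \ref{app:cor}.

\begin{Remark}\normalfont
We compare these results with earlier ones.
\begin{enumerate}
\item Parts (a) and (b) together contain the capacity theorem of \cite{PKL}, and hence the $1$-private capacity for independent erasures in \cite{M}.
\item Condition (\ref{cond}) is not confined to very noisy channels. Let $S=S_E$ be a uniform bit, with BSCs $p_0=q_0=0.1$ and $p_1=q_1=0.3$. Then $C_K\approx0.1556$, given by the last expression in (\ref{bsc}). For $S'=1-S$, the state $S=1$ alone contributes
\[
\tfrac12\left[0.42+0.58\,h_2(13/58)-h_2(0.1)\right]>0.19
\]
to $I(X;Y'|Y,Z)$. Hence $C=C_K$. The lower bound of \cite[Theorem 3]{PKL} is zero here, since its quantities $C_G$ and $C_B$ vanish.
\item For a BSC$(p)$ with no state and constant $Z$, (\ref{lb}) gives $h_2(p*p)-h_2(p)$, the two-party rate of \cite{KW}.
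\item If $S$ and $S_E$ are independent, then $I(X;Y'|Y,Z)\le I(X;Y'|Z)=I(X;Y|Z)$. Strict inequality in (\ref{cond}) thus requires dependent states.
\end{enumerate}
\end{Remark}

\subsection{Proof of Theorem \ref{th:ub}}\label{sec:ub}

Put $A=(K_0,K_1,M)$ and follow $I(A;V_B|V_E)$ as the views grow. It starts at zero. A public message is a function of $(A,V_E)$ or of $V_B$, so it does not increase this quantity. For the $i$th channel use, $X_i$ is a function of $(A,V_E)$, and
\begin{align*}
I(A;V_B,Y_i|V_E,Z_i)&\le I(A,Z_i;V_B|V_E)+I(A,V_B,V_E;Y_i|Z_i)\\
&=I(A;V_B|V_E)+I(X_i;Y_i|Z_i).
\end{align*}
At the end, $I(A;V_B|V_E)\ge I(K_\Theta;\hat K_\Theta|V_E,\Theta)$. By (\ref{c0}), (\ref{c3}) and Fano's inequality,
\begin{align}
(1-\tau)k-1-\tau\le\sum_{i=1}^nI(X_i;Y_i|Z_i).\label{key}
\end{align}
This step does not need a finite input alphabet.

The joint law factors so that $A-(X^n,F)-(\Theta,N,Y^n)$ is a Markov chain. Hence, for $j=0,1$, Fano's inequality gives $H(K_j|X^n,F,\Theta=j)\le1+2\tau k$. The same chain shows that the law of $K_j$ given $(X^n,F)$ does not depend on $\Theta$. By (\ref{c2}) and Pinsker's inequality, conditioning on $\Theta=j$ changes the law of $(X^n,F)$ by $O(\sqrt\tau)$ in total variation. Therefore
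$H(K_0,K_1|X^n,F)\le\zeta$, where $\zeta=2+O(k\sqrt\tau)$. Now (\ref{c1}) and (\ref{c3}) give
\begin{align*}
k-\tau&\le H(K_{\bar\Theta}|V_B)\le\sum_iH(X_i|Y_i)+\zeta,\\
2k-\tau&\le H(K_0,K_1|V_E)\le\sum_iH(X_i|Z_i)+\zeta.
\end{align*}
All three single-letter quantities are concave in $P_X$. Take the average input law, divide by $n$, and let $n\to\infty$ and then $\tau\to0$.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:lb}}\label{sec:lb}

We first work with finite-valued data. Let $B$ consist of $Y$ and some independent randomness of Bob. Let $U$ and $T$ be finite-valued functions of $B$, where $T$ is an ordered pair and $\bar T$ denotes the reversed pair. Assume that $T$ is independent of $X$ and has the same law as $\bar T$. For finite alphabets one may think of $T=(S,S')$ and $U=\tilde Y$.

Put $\phi(u|x,t)=\Pr[U=u|X=x,T=t]$. Let $U'$ have law $\phi(\cdot|X,\bar T)$ given $(X,B,Z)$. Define $c=H(U|X,T)$ and
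\begin{align*}
r_1&=H(U|Z,T)-c,& r_2&=H(U'|Z,T)-c,\\
r_3&=H(U'|B)-c,& r_{12}&=H(U,U'|Z,T)-2c.
\end{align*}

\emph{A reconciliation session.}
Alice knows $(x^n,t^n)$, and hence the law $P(v)=\prod_i\phi(v_i|x_i,t_i)$ on $\mathcal U^n$. For $P(v)>0$ define the \emph{level} $\ell(v)=\lceil-\log P(v)\rceil$, so that
\begin{align}
2^{-\ell(v)}\le P(v)<2^{1-\ell(v)}.\label{level}
\end{align}
Let $\pi(j)=P\{v:\ell(v)=j\}$. Bob is told the joint type of $(x^n,t^n)$, which determines $\pi$. Set
\begin{gather*}
\mathcal J=\{j\in\mathbb Z:|j-nc|\le n^{0.6}\},\qquad m=\lceil nc+n^{0.6}\rceil,\\
L=2^{\lceil0.8\log n\rceil},\qquad d_j=\max\{j-\log L,0\}.
\end{gather*}
Alice publishes independent, uniformly random functions $h:\mathcal U^n\to\{0,1\}^m$ and $f:\mathcal U^n\to\{0,1\}^{\lceil n^{0.1}\rceil}$.

Bob works in one of two modes. In the \emph{genuine} mode he holds $U^n$, whose law given $(x^n,t^n)$ is $P$, and he sets $\omega=h(U^n)$. In the \emph{decoy} mode he draws a uniform $\omega\in\{0,1\}^m$ and an independent level $J^*\sim\pi$. For each $j\in\mathcal J$, in increasing order, the users do the following.
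\begin{enumerate}[label=(\roman*)]
\item Bob extends the disclosed prefix of $\omega$ to $d_j$ bits.
\item Alice forms the list $\Lambda_j$ of all $v$ of level $j$ for which $h(v)$ has this prefix. For each $v\in\Lambda_j$, in lexicographic order, she sends the tag $f(v)$ and the joint type of $(x^n,t^n,v)$. The latter determines $P(v)$.
\item Bob points at an entry or passes. In the genuine mode he points at the first entry with tag $f(U^n)$, if there is one. In the decoy mode he passes unless $j=J^*$ and $\Lambda_j\ne\emptyset$, in which case he points at $v$ with probability $P(v)/P(\Lambda_j)$.
\end{enumerate}
When Bob points, the session ends and Alice outputs the indicated sequence. If he never points, or if the total number of listed entries is about to exceed $4L$, she ends the session and outputs a private sample from $P$. Apart from $h$, $f$ and the prefix of $\omega$, the transcript has $O(n^{0.9})$ bits.

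Call a probability \emph{negligible} if it decays faster than every power of $n$.

\begin{Lem}\label{lem:session}
Let $(X^n,T^n)$ be i.i.d. copies of $(X,T)$.
\begin{enumerate}[label=(\alph*)]
\item In the genuine mode, Bob points at $U^n$ except with negligible probability.
\item In the decoy mode, given $(x^n,t^n,h,f)$ and all of Bob's coins other than $\omega$, Alice outputs any given $v$ with probability at most $(L+1)P(v)$.
\item The total variation distance between the joint laws of $(X^n,T^n)$ and the transcript in the two modes tends to zero.
\end{enumerate}
\end{Lem}

Lemma \ref{lem:session} is proved in Appendix \ref{app:session}.

\emph{The OT protocol.} Let $k=\lfloor nR\rfloor$.
\begin{enumerate}
\item Alice sends an i.i.d. sequence $X^n$. Bob computes $T^n$ and $U^n$.
\item Bob draws a uniform bit $\Gamma$ and sets $\mathbf T_\Gamma=T^n$ and $\mathbf T_{\bar\Gamma}=\bar T^n$. He publishes $\mathbf T_0$, which determines $\mathbf T_1$. Alice publishes the joint type of $(X^n,\mathbf T_0)$.
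\item For $i=0,1$ they run a session for $(X^n,\mathbf T_i)$, with independent randomness. Bob uses the genuine mode in session $\Gamma$ and the decoy mode in the other. Alice obtains $\hat U_0$ and $\hat U_1$.
\item Alice publishes independent, uniformly random functions $g_0,g_1:\mathcal U^n\to\{0,1\}^k$ and forms the pads $\Pi_i=g_i(\hat U_i)$. Bob's estimate of $\Pi_\Gamma$ is $g_\Gamma(U^n)$.
\item They repeat steps 1--4 independently, with block length $\lceil\sqrt n\rceil$ and with session $0$ genuine. Let $\Sigma$ be the first bit of pad $0$ of this auxiliary run.
\item Bob publishes $\Theta\oplus\Gamma\oplus\Sigma$, using his estimate of $\Sigma$. Alice removes $\Sigma$ and publishes $K_i\oplus\Pi_{i\oplus\Theta\oplus\Gamma}$ for $i=0,1$. Bob decrypts ciphertext $\Theta$ with his estimate of $\Pi_\Gamma$.
\end{enumerate}

\begin{Lem}\label{lem:rate}
The protocol achieves every rate $0<R<\min\{r_1,r_2,r_3,r_{12}/2\}$.
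\end{Lem}

Lemma \ref{lem:rate} is proved in Appendix \ref{app:rate}. To deduce the theorem, we use the following continuity bound. If $(A,V)$ and $(A^*,V^*)$ agree with probability $1-\varepsilon$, and $A,A^*$ lie in a finite set $\mathcal A$, then conditioning on the indicator of agreement shows that
\begin{align}
|H(A|V)-H(A^*|V^*)|\le\varepsilon\log|\mathcal A|+h_2(\varepsilon).\label{cont}
\end{align}

Let $B$ include the randomness that generates $S'$. Fix a finite quantizer $\beta$, and put $U=\beta(\tilde Y)$ and $U^*=\beta(\tilde Y')$. Let $\alpha_l$ be successively finer finite quantizers that generate the Borel sets of the state space, and take $T=(\alpha_l(S),\alpha_l(S'))$. Write $w_s(u|x)=W_s(\beta^{-1}(u)|x)$. By the symmetry of $(S,S')$,
\[
\phi(u|x,T)=\E[w_S(u|x)\mid T],\qquad \phi(u|x,\bar T)=\E[w_{S'}(u|x)\mid T].
\]
By martingale convergence these tend to $w_S(u|x)$ and $w_{S'}(u|x)$ as $l\to\infty$. Thus $c\to H(U|X,S)=H(U^*|X,S')$, and the law of $(X,B,Z,U')$ tends in total variation to that of $(X,B,Z,U^*)$.

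Replacing $T$ by $(S,S')$ in a conditioning cannot increase entropy. Using (\ref{cont}) and the independence of the outputs given $X$ and the states, we find that the lower limits of $r_1,r_2,r_3,r_{12}$ are at least
\[
I(X;U|Z,S,S'),\quad I(X;U^*|Z,S,S'),\quad I(X;U^*|Y,S'),\quad I(X;U,U^*|Z,S,S'),
\]
respectively. Finally refine $\beta$. Since $X$ is finite, martingale convergence of its posteriors shows that these four quantities tend to the four mutual informations in (\ref{lb}).\hfill$\blacksquare$

\section{Extensions to Gaussian Fading Channels}\label{sec:gauss}

We now consider the RSBC
\begin{align}
\tilde Y=SX+N_B,\qquad \tilde Z=S_EX+N_E,\label{fading}
\end{align}
where $N_B,N_E$ are independent $\mathcal{CN}(0,1)$ noises and the complex fading pair $(S,S_E)$ is i.i.d. over time. We absorb the transmit power into the fading and require $\frac1n\sum_i\E|X_i|^2\le1$. Put $G=|S|^2$, $G_E=|S_E|^2$ and $G'=|S'|^2$, and assume that $G$ and $G_E$ have finite means. Here
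\begin{align}
C_K=\E\log\left(1+\frac{G}{1+G_E}\right).\label{ckg}
\end{align}

\begin{Theo}\label{th:gauss}
For the channel (\ref{fading}), the following hold.
\begin{enumerate}[label=(\alph*)]
\item For every decoy state,
\begin{align}
\min\left\{C_K,\ \E\log\left(1+\frac{G'}{1+G+G_E}\right)\right\}\le C\le C_K.\label{gb}
\end{align}
\item Suppose that $\mathrm{Cov}\big(G,(1+G_E)^{-1}\big)<0$. If $S$ is replaced by $\sqrt\eta\,S$, the resulting channel has $C=C_K$ for all sufficiently small $\eta>0$.
\end{enumerate}
\end{Theo}

\begin{IEEEproof}
(a) Let $\E|X_i|^2=P_i$. Given the states, the best linear estimate of $\tilde Y_i$ from $\tilde Z_i$ has mean squared error $1+GP_i/(1+G_EP_i)$. The Gaussian bound on differential entropy gives
\[
I(X_i;Y_i|Z_i)\le\E\log\left(1+\frac{GP_i}{1+G_EP_i}\right).
\]
The right side is concave and nondecreasing in $P_i$, so (\ref{key}) yields $C\le C_K$.

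For the lower bound, take finite-valued inputs $X^{(l)}$ of power at most one that converge in law to $\mathcal{CN}(0,1)$. Let $I_l(g)=I(X^{(l)};\sqrt g\,X^{(l)}+N_B)$. Then $I_l(g)\le\log(1+g)$, and $I_l(g)\to\log(1+g)$ by lower semicontinuity of mutual information. Given the states, several Gaussian observations of $X^{(l)}$ are equivalent to a single one whose gain is the sum of their gains. The two terms of (\ref{lb2}) are therefore
\[
\E[I_l(G+G_E)-I_l(G_E)]\quad\text{and}\quad\E[I_l(G'+G+G_E)-I_l(G+G_E)].
\]
Dominated convergence gives (\ref{gb}).

(b) Take $S'$ independent of $S$. Since $x/(1+x)\le\ln(1+x)\le x$, it suffices by (a) that
\[
\E\frac{G'}{1+G_E+\eta G+\eta G'}\ge\E\frac{G}{1+G_E}.
\]
As $\eta\downarrow0$, the left side increases to $\E[G]\,\E[(1+G_E)^{-1}]$. By hypothesis this is strictly larger than the right side.
\end{IEEEproof}

For Rayleigh fading we obtain explicit ranges, which extend to arbitrarily high power.

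\begin{Theo}\label{th:ray}
In (\ref{fading}), let $(S,S_E)$ be jointly circularly symmetric Gaussian, with $\E G=a>0$, $\E G_E=b>0$ and $|\E[SS_E^*]|^2=\rho ab$, where $0<\rho\le1$. If
\begin{align}
a\le\frac{\rho\,b}{1+2(1-\rho)b}\qquad\text{or}\qquad a\le e^{-3-1/\rho}\,b,\label{raycond}
\end{align}
then $C=C_K$. In particular, if $\rho=1$ and $a\le b$, then
\begin{align}
C=\int_0^\infty e^{-x}\log\frac{1+(a+b)x}{1+bx}\,dx.\label{common}
\end{align}
\end{Theo}

\begin{IEEEproof}
Take $S'$ independent of $S$. By (\ref{gb}) it suffices to show that
\[
\Phi=\E\left[\ln(1+G'+G+G_E)-2\ln(1+G+G_E)+\ln(1+G_E)\right]\ge0.
\]
For $u>0$ put $s=au$, $t=bu$ and $\Delta=(1+s)(1+t)-\rho st$. The Gaussian law gives
\[
\E e^{-uG'}=\frac1{1+s},\qquad \E e^{-uG_E}=\frac1{1+t},\qquad \E e^{-u(G+G_E)}=\frac1\Delta.
\]
Using $\ln(1+x)=\int_0^\infty e^{-u}(1-e^{-ux})\,du/u$, we obtain
\begin{align}
\Phi&=\int_0^\infty\frac{e^{-u}}u\left[\frac2\Delta-\frac1{(1+s)\Delta}-\frac1{1+t}\right]du\nonumber\\
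&=\int_0^\infty\frac{e^{-u}}u\cdot\frac{s\,[\rho t-s-(1-\rho)st]}{(1+s)(1+t)\Delta}\,du.\label{phi}
\end{align}

For the first condition in (\ref{raycond}), write
\[
\Phi=a\int_0^\infty ue^{-u}\cdot\frac1{(1+s)(1+t)\Delta}\cdot\big[\rho b-a-(1-\rho)abu\big]\,du.
\]
The last two factors are nonincreasing in $u$. They therefore have nonnegative covariance under the probability density $ue^{-u}$, whose mean is $2$. Hence $\Phi\ge0$ if $\rho b-a-2(1-\rho)ab\ge0$, which is the first condition. For $\rho=1$ it reads $a\le b$, and (\ref{ckg}) becomes (\ref{common}).

For the second condition we may thus assume $\rho<1$. Let $\kappa=b/a\ge e^{3+1/\rho}$, and note that $\kappa\ge2/\rho^2$. With $t$ as the variable and $s=t/\kappa$, (\ref{phi}) reads
\[
\Phi=\frac1\kappa\int_0^\infty e^{-t/b}\chi(t)\,dt,\qquad
\chi(t)=\frac{(\rho-1/\kappa)t-(1-\rho)st}{(1+s)(1+t)\Delta}.
\]
The function $\chi$ is positive before some $t_0$ and negative after it. So $e^{-t/b}\chi(t)\ge e^{-t_0/b}\chi(t)$ for all $t$, and it suffices to prove $\int\chi\ge0$. From $\Delta\le(1+s)(1+t)$,
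\[
\int_0^\infty\frac{t\,dt}{(1+s)(1+t)\Delta}\ge\int_0^\infty\frac{t\,dt}{(1+t/\kappa)^2(1+t)^2}
=\frac{\kappa^2}{(\kappa-1)^2}\left[\frac{\kappa+1}{\kappa-1}\ln\kappa-2\right]\ge1+\frac1\rho.
\]
From $\Delta\ge t(1+(1-\rho)s)$ and $s/(1+t)\le1/\kappa$,
\[
\int_0^\infty\frac{(1-\rho)st\,dt}{(1+s)(1+t)\Delta}\le\int_0^\infty\frac{(1-\rho)\,ds}{(1+(1-\rho)s)^2}=1.
\]
Therefore $\int\chi\ge(\rho-1/\kappa)(1+1/\rho)-1\ge\rho-2/(\rho\kappa)\ge0$.
\end{IEEEproof}

\begin{Remark}\normalfont
The second condition in (\ref{raycond}) depends only on $a/b$, as does the first when $\rho=1$. These cases hold at every transmit power. For $\rho=1$ and $a=b\to\infty$, the capacity (\ref{common}) tends to one bit per channel use, although Eve's link is exactly as good as Bob's.
\end{Remark}

\begin{Remark}\normalfont
For any fading law, including constant gains, the choice $S'=S$ in (\ref{gb}) gives
\[
0\le C_K-C\le\E\log\left(1+\frac{\gamma^2}{1+2\gamma}\right),\qquad\gamma=\frac G{1+G_E}.
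\]
If both gains are multiplied by a power $P\to0$, dominated convergence then gives $C/P\to\E[G]\log e$. This is the low-power slope of ordinary communication to Bob, whatever Eve's link is.
\end{Remark}

\section{Conclusions}

We have shown that, for honest-but-curious users with $1$-privacy, wiretapped OT over an RSBC attains the secret-key capacity under the single-letter condition (\ref{cond}). This determines the capacity for ranges of correlated Gaussian fading channels and of erasure-like channels. The condition is sufficient, and we have not shown it to be necessary. Our bounds do not meet for independent Rayleigh fading or for the Gaussian channel without fading. The protocol uses many public rounds and is not computationally efficient, and we make no claim about users who deviate from it.

\appendices

\section{Proof of Lemma \ref{lem:session}}\label{app:session}

A uniform string matches a given prefix of length $d_{\ell(v)}$ with probability $2^{-d_{\ell(v)}}$. By (\ref{level}),
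\begin{align}
2^{-d_{\ell(v)}}\le L\,2^{-\ell(v)}\le L\,P(v).\label{match}
\end{align}

(a) The variable $-\log P(U^n)$ is a sum of bounded i.i.d. terms with mean $c$. By Hoeffding's inequality, $\Pr[\ell(U^n)\notin\mathcal J]$ is negligible.

Fix $X^n$, $T^n$, $U^n$ and $h(U^n)$. For the sequences $v\ne U^n$ with levels in $\mathcal J$, the events that $h(v)$ matches $\omega$ on $d_{\ell(v)}$ bits are independent. By (\ref{match}) their probabilities sum to at most $L$. By the Chernoff bound, at least $3L$ of them occur with probability at most $e^{(e-1)L-3L}\le e^{-L}$. Some matching $v$ has the tag $f(U^n)$ with probability at most $L2^{-n^{0.1}}$. Outside these three negligible events, the session reaches round $\ell(U^n)$ and Bob points at $U^n$.

(b) The output is $v$ only if $\omega$ matches $h(v)$ on $d_{\ell(v)}$ bits, or if Alice's private sample is $v$. Apply (\ref{match}).

(c) Fix $(x^n,t^n)$. Let $\Lambda_j(w)$ be the list at level $j$ for the prefix $w\in\{0,1\}^{d_j}$. Consider triples $(h,f,v)$ with $j=\ell(v)\in\mathcal J$, and let $w$ be the prefix of $h(v)$ of length $d_j$. Define
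\[
\mu_{\rm g}(h,f,v)=p(h,f)P(v),\qquad
\mu_{\rm d}(h,f,v)=p(h,f)\,\pi(j)2^{-d_j}\frac{P(v)}{P(\Lambda_j(w))}.
\]
Call a triple \emph{regular} if the genuine session with $U^n=v$ ends with Bob pointing at $v$. A regular triple determines a transcript, and distinct regular triples determine distinct transcripts. The genuine mode produces this transcript with probability at least $\mu_{\rm g}$. The decoy mode produces it when $J^*=j$, $\omega$ has the prefix $w$, and Bob selects $v$, which has probability $\mu_{\rm d}$. The total variation distance is therefore at most
\[
1-\sum_{\text{regular}}\min\{\mu_{\rm g},\mu_{\rm d}\}\le\big(1-\mu_{\rm g}(\text{regular})\big)+\sum|\mu_{\rm g}-\mu_{\rm d}|.
\]
By (a), the average of the first term over $(X^n,T^n)$ is negligible.

For the second term, group the sequences by level and prefix. Over the choice of $h$, the variable $P(\Lambda_j(w))$ has mean $\pi(j)2^{-d_j}$ and variance
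\[
2^{-d_j}(1-2^{-d_j})\sum_{v:\ell(v)=j}P(v)^2\le2^{-2d_j}(2^{d_j}-1)\,2^{1-j}\pi(j)\le2^{-2d_j}\,\frac{2\pi(j)}L.
\]
Two applications of the Cauchy--Schwarz inequality give
\[
\sum|\mu_{\rm g}-\mu_{\rm d}|\le\sum_{j\in\mathcal J}\sum_w\E\left|P(\Lambda_j(w))-\pi(j)2^{-d_j}\right|
\le\sum_{j\in\mathcal J}\sqrt{\frac{2\pi(j)}L}\le\sqrt{\frac{2|\mathcal J|}L}=O(n^{-0.1}).
\]
This holds uniformly in $(x^n,t^n)$, which proves (c).\hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:rate}}\label{app:rate}

We use the following form of privacy amplification \cite{BBCM}. Versions for two separately hashed variables are known as the distributed leftover hash lemma \cite{Wull}.

\begin{Lem}\label{lem:pa}
Let $A,A'$ be finite-valued, and let $g,g'$ be uniformly random functions to $\{0,1\}^k$, independent of each other and of $(A,A',V)$. Then
\begin{align*}
&k-H(g(A)|V,g)\le\E\min\left\{k,\ \log\big(1+2^kp(A|V)\big)\right\},\\
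&2k-H(g(A),g'(A')|V,g,g')\\
&\qquad\le\E\min\left\{2k,\ \log\big(1+2^kp(A|V)+2^kp(A'|V)+2^{2k}p(A,A'|V)\big)\right\}.
\end{align*}
\end{Lem}

\begin{IEEEproof}
The left side of the second inequality is $\E\log(2^{2k}\sigma)$, where
\[
\sigma=\sum_{a,a'}p(a,a'|V)\,\mathbf 1[g(a)=g(A),\ g'(a')=g'(A')]\le1.
\]
Fix $(A,A',V)$ and split the sum according to whether $a=A$ and whether $a'=A'$. The mean of $\sigma$ over $g,g'$ is at most $2^{-2k}+2^{-k}p(A|V)+2^{-k}p(A'|V)+p(A,A'|V)$. Apply Jensen's inequality. The first inequality is proved in the same way.
\end{IEEEproof}

The protocol uses the channel $n+o(n)$ times, so it remains to verify (\ref{c0})--(\ref{c3}).

\emph{Correctness}:
By Lemma \ref{lem:session}(a), the genuine sessions of both runs succeed except with negligible probability. The users then agree on $\Sigma$ and $\Pi_\Gamma$, and ciphertext $\Theta$ is $K_\Theta\oplus\Pi_\Gamma$. This proves (\ref{c0}).

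\emph{Privacy at Alice}:
Let $V_A'$ be Alice's view of steps 1--4 of the main run. The law of $(X^n,\mathbf T_0)$ does not depend on $\Gamma$. Given $(X^n,\mathbf T_0,\Gamma)$, the two sessions are independent, and $U^n$ has the law $P$ of session $\Gamma$. By Lemma \ref{lem:session}(c), for either value of $\Gamma$, the law of $V_A'$ is within $o(1)$ in total variation of the law obtained with two decoy sessions. Since $\Gamma$ is binary, $I(\Gamma;V_A')\to0$.

The auxiliary run is independent of the main run, and $\Theta$ enters only through $\Theta\oplus\Gamma$. Hence
\[
I(\Theta;V_A)\le I(\Theta;V_A',\Theta\oplus\Gamma)=I(\Gamma;V_A')\to0,
\]
which proves (\ref{c2}).

\emph{Secrecy of the pads}:
For the rest of the proof, replace Alice's output in each genuine session by Bob's sequence. This alters the experiment with negligible probability. Since $k=O(n)$, by (\ref{cont}) it changes the left sides of (\ref{c1}) and (\ref{c3}) by $o(1)$.

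Fix the value of $\Gamma$. Write $\mathbf U=U^n$, and let $\mathbf U'$ be the output of the decoy session. Let $\omega$ and $\omega'$ be Bob's full strings in the genuine and decoy sessions. Each has $nc+o(n)$ bits. Let $\xi$ contain the announced type and the lists and replies of both sessions, so that $\xi$ has $o(n)$ bits. Let $\mathbf O$ contain the functions $h,f$ of both sessions and the independent coins from which Bob generates $J^*$ and his selection. Put
\[
\mathbf V=(Z^n,T^n,\mathbf O),\qquad \mathbf E=(\mathbf V,\omega,\omega',\xi),\qquad \mathbf B=(B^n,\mathbf O,\omega',\xi).
\]
Eve's and Bob's views of steps 1--3 are functions of $\mathbf E$ and $\mathbf B$, respectively.

For finite-valued $A$ let $\imath(A|V)=-\log p(A|V)$. Write $\imath(A|V)\succeq r$ if $\Pr[\imath(A|V)<n(r-\delta)]$ is negligible for every $\delta>0$. We use three facts.
\begin{enumerate}[label=(F\arabic*)]
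\item For i.i.d. pairs, $\imath(A^n|V^n)\succeq H(A|V)$. This is the Chernoff bound for the lower tail of a sum of nonnegative i.i.d. variables.
\item If $D$ has $nd+o(n)$ bits and $\imath(A,D|V)\succeq r$, then $\imath(A|V,D)\succeq r-d$. Indeed, $\imath(A|V,D)=\imath(A,D|V)-\imath(D|V)$, and $\Pr[\imath(D|V)>n(d+\delta)]\le2^{-n\delta+o(n)}$. Note also that dropping part of $D$ cannot increase $\imath(A,D|V)$.
\item Let $\mathsf P$ be the law of $(X^n,B^n,Z^n,\mathbf O,\mathbf U')$. Let $\mathsf Q$ be the law in which $\mathbf U'$ is instead drawn from $\prod_i\phi(\cdot|X_i,\bar T_i)$. Let $A$ be a finite-valued function of these five variables, and $V$ a function of the first four. If $\imath(A|V)\succeq r$ under $\mathsf Q$, then the same holds under $\mathsf P$. Indeed, Lemma \ref{lem:session}(b) gives $\mathsf P\le(L+1)\mathsf Q$, so negligible events remain negligible. Since $V$ has the same law under both, also $p_{\mathsf P}(A|V)\le(L+1)p_{\mathsf Q}(A|V)$.
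\end{enumerate}

By (F1) and (F3), $\imath(\mathbf U,\mathbf U'|\mathbf V)\succeq H(U,U'|Z,T)$ and $\imath(\mathbf U'|B^n,\mathbf O)\succeq H(U'|B)$. Applying (F2) with $D=(\omega,\omega',\xi)$ and $D=(\omega',\xi)$, respectively,
\begin{align}
\imath(\mathbf U,\mathbf U'|\mathbf E)\succeq r_{12},\qquad \imath(\mathbf U'|\mathbf B)\succeq r_3.\label{s1}
\end{align}
The string $\omega'$ is independent of $(\mathbf U,\mathbf V)$, so $\imath(\mathbf U|\mathbf V,\omega')\succeq H(U|Z,T)$. Applying (F2) with $D=(\omega,\xi)$,
\begin{align}
\imath(\mathbf U|\mathbf E)\succeq r_1.\label{s2}
\end{align}

For the decoy alone, we must show that the genuine hash $\omega$ is not charged to it. Under $\mathsf Q$,
\[
p(\omega|\mathbf V,\mathbf U')=\sum_vp(v|Z^n,T^n,\mathbf U')\,\mathbf 1[h(v)=h(\mathbf U)],
\]
where $h$ belongs to the genuine session and $v$ ranges over the values of $\mathbf U$. The mean of this sum over $h$ is at most $p(\mathbf U|Z^n,T^n,\mathbf U')+2^{-m}$. By Markov's inequality and (F1), $\imath(\omega|\mathbf V,\mathbf U')\succeq\min\{c,H(U|U',Z,T)\}$ under $\mathsf Q$. Add $\imath(\mathbf U'|\mathbf V)\succeq H(U'|Z,T)$ and use (F3). Under $\mathsf P$ we get
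\[
\imath(\mathbf U',\omega|\mathbf V)\succeq\min\{H(U'|Z,T)+c,\ H(U,U'|Z,T)\}.
\]
Applying (F2) with $D=(\omega,\omega',\xi)$,
\begin{align}
\imath(\mathbf U'|\mathbf E)\succeq\min\{r_2,r_{12}\}.\label{s3}
\end{align}

Since $0<R<\min\{r_1,r_2,r_3,r_{12}/2\}$, (\ref{s1})--(\ref{s3}) make the logarithms in Lemma \ref{lem:pa} exponentially small outside a negligible event. For each value of $\Gamma$, it follows that
\begin{align}
k-H(\Pi_{\bar\Gamma}|\mathbf B,g_0,g_1)&\to0,\label{padB}\\
2k-H(\Pi_0,\Pi_1|\mathbf E,g_0,g_1)&\to0.\label{padE}
\end{align}

\emph{Security at Bob}:
Bob's view is a function of $K_{\bar\Theta}\oplus\Pi_{\bar\Gamma}$ and of a variable $V$ consisting of $\Theta,\Gamma,K_\Theta,\mathbf B,g_0,g_1$ and the whole auxiliary run. The string $K_{\bar\Theta}$ is independent of $(V,\Pi_{\bar\Gamma})$. Hence
\[
I(K_{\bar\Theta};V_B)\le k-H(\Pi_{\bar\Gamma}|V)=k-H(\Pi_{\bar\Gamma}|\mathbf B,g_0,g_1,\Gamma),
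\]
which tends to zero by (\ref{padB}). This proves (\ref{c1}).

\emph{Security and Privacy at Eve}:
Let $V_E'$ be Eve's view before the ciphertexts, and $V_E''$ her view of the auxiliary run. Applying (\ref{padE}) to that run gives $H(\Sigma|V_E'')\to1$. The bit $\Theta$ enters $V_E'$ only through $\Theta\oplus\Gamma\oplus\Sigma$, and the two runs are independent, so
\[
I(K_0,K_1,\Theta;V_E')=I(\Theta;V_E')\le1-H(\Sigma|V_E'').
\]
The ciphertexts have $2k$ bits. Given $(K_0,K_1,\Theta,\Gamma)$, they are in bijection with $(\Pi_0,\Pi_1)$. Therefore
\[
I(K_0,K_1,\Theta;V_E)\le\big[1-H(\Sigma|V_E'')\big]+\big[2k-H(\Pi_0,\Pi_1|\mathbf E,g_0,g_1,\Gamma)\big],
\]
which tends to zero by (\ref{padE}). This proves (\ref{c3}).\hfill$\blacksquare$

\section{Proof of Corollary \ref{cor}}\label{app:cor}

Let $\mu=\min\{\epsilon_1,1-\epsilon_1\}$. Choose the decoy state so that $(S,S')$ equals each of $(0,1)$ and $(1,0)$ with probability $\mu$, and $S'=S$ otherwise. Let $Y_{(s)}$ be an output of $W_s$, and let $Z_{(s)}$ have the law of $Z$ given $X$ and $S=s$. Take these variables independent given $X$. Since $\epsilon_2\ge\epsilon_3$ and $V_1$ is degraded from $V_0$, the channel to $Z_{(1)}$ is a degraded version of the channel to $Z_{(0)}$.

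(a) Here $\mu=1-\epsilon_1$, and $Y_{(1)}$ carries no information. We have $I(X;Y_{(0)}|Z_{(s)})=I(X;Y_{(0)})-I(Y_{(0)};Z_{(s)})$. By data processing, for every input law,
\[
I(X;Y'|Y,Z)=\mu I(X;Y_{(0)}|Z_{(1)})\ge\mu I(X;Y_{(0)}|Z_{(0)})=I(X;Y|Z).
\]
Theorem \ref{th:cap} applies.

(b) Here $\mu=\epsilon_1$, so at least one of $Y,Y'$ always reveals $X$. Thus $I(X;Y'|Y)=H(X|Y)$ and $I(X;Y,Y'|Z)=H(X|Z)$. Moreover,
\[
I(X;Y'|Z)-I(X;Y|Z)=\mu\left[H(X|Y_{(1)},Z_{(1)})-H(X|Y_{(1)},Z_{(0)})\right]\ge0.
\]
So for every input law the minimum in (\ref{lb}) equals the minimum in (\ref{ub}).

(c) By concavity and symmetry the uniform input attains $C_K$, which gives the last expression in (\ref{bsc}). Represent $X$ as $\pm1$. If $X$ has mean $\nu$, one use of $W_s$ carries the information
\[
h_2\left(\frac{1-\eta\delta_s\nu}2\right)-h_2\left(\frac{1-\eta\delta_s}2\right)=\frac{\log e}2\,\eta^2\delta_s^2(1-\nu^2)+O(\eta^4),
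\]
uniformly in $\nu$. Given $Z$, the posterior mean satisfies $1-\nu^2=4q_{S_E}(1-q_{S_E})$. Conditioning also on $Y$ changes $\nu$ by $O(\eta)$. With $v_s=\E[4q_{S_E}(1-q_{S_E})|S=s]$, we obtain
\[
I(X;Y'|Y,Z)-I(X;Y|Z)=\frac{\log e}2\,\eta^2\mu\,(\delta_0^2-\delta_1^2)(v_1-v_0)+O(\eta^3).
\]
Here $v_1-v_0=4(\epsilon_2-\epsilon_3)[q_1(1-q_1)-q_0(1-q_0)]>0$. Hence (\ref{cond}) holds for all small $\eta>0$, and Theorem \ref{th:cap} applies.\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{CK} C. Cr\'epeau and J. Kilian, ``Achieving oblivious transfer using weakened security assumptions,'' in \emph{Proc. FOCS}, 1988, pp. 42--52.

\bibitem{NW} A. C. A. Nascimento and A. Winter, ``On the oblivious-transfer capacity of noisy resources,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, no. 6, 2008.

\bibitem{AC} R. Ahlswede and I. Csisz\'ar, ``On oblivious transfer capacity,'' in \emph{Information Theory, Combinatorics, and Search Theory}, LNCS 7777, Springer, 2013, pp. 145--166.

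\bibitem{M} M. Mishra, B. K. Dey, V. M. Prabhakaran, and S. Diggavi, ``Wiretapped oblivious transfer,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 4, 2017; arXiv:1604.05668.

\bibitem{PKL} T. Pei, W. Kang, and N. Liu, ``Capacity results for the wiretapped oblivious transfer,'' arXiv:2207.06363, 2022.

\bibitem{Mau} U. M. Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, no. 3, 1993.

\bibitem{ACkey} R. Ahlswede and I. Csisz\'ar, ``Common randomness in information theory and cryptography, Part I: Secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, no. 4, 1993.

\bibitem{RDV} J. Ravi, B. K. Dey, and E. Viterbo, ``Oblivious transfer over wireless channels,'' \emph{IEEE Trans. Commun.}, vol. 64, no. 3, 2016; arXiv:1508.00664.

\bibitem{KW} S. Koyama and S. Watanabe, ``A new lower bound on oblivious transfer capacity via reverse reconciliation,'' arXiv:2612.46743.

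\bibitem{HTW} M. Hayashi, H. Tyagi, and S. Watanabe, ``Secret key agreement: General capacity and second-order asymptotics,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 7, 2016.

\bibitem{GKMRV} Y. Gertner, S. Kannan, T. Malkin, O. Reingold, and M. Viswanathan, ``The relationship between public key encryption and oblivious transfer,'' in \emph{Proc. FOCS}, 2000.

\bibitem{WBS} T. F. Wong, M. Bloch, and J. M. Shea, ``Secret sharing over fast-fading MIMO wiretap channels,'' arXiv:0812.2719.

\bibitem{BBCM} C. H. Bennett, G. Brassard, C. Cr\'epeau, and U. M. Maurer, ``Generalized privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol. 41, no. 6, 1995.

\bibitem{Wull} J. Wullschleger, ``Oblivious-transfer amplification,'' in \emph{Proc. EUROCRYPT}, 2007.

\end{thebibliography}
\end{document}
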